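# Complexity-Theoretic Speed Limits for Finite-Time Measurement with Few-Body Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal-transport bounds on measurement depend on how much information is recorded, but not on how hard the recorded quantity is to compute. We prove a speed limit that depends on this difficulty. Consider a Markov jump memory that records a binary observable of $N$ frozen bits in time $\tau$, with error at most $1/4$ and total sensing rate at most $\Gamma$. For a suitable input distribution, its cost exceeds the recorded information by at least a constant times $d^2/(d+\Gamma\tau)$, provided that a complexity measure $d$ is at least 16. For one-bit sensors, $d$ is the approximate degree of the observable. For pair couplings of any range and strength, and for two-module devices, it is determined by the discrepancy bound of communication complexity. The memory size, the driving protocol and the speed of internal transitions are unrestricted. For large $N$ and $\Gamma\tau\gtrsim N\ln N$, quantum-dot protocols attain the bound up to a constant factor for all symmetric observables with one-bit sensors, and for the inner product and almost all observables with pair couplings to the input. In the last two cases, the optimal excess cost of a single bit is of order $N^2/(\Gamma\tau)$.

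## I. INTRODUCTION

The thermodynamics of information assigns to a measurement a minimal cost equal to the mutual information that it creates [1,2]. This cost is reached in infinitely slow operation. It is the same for a simple quantity and for one that is hard to compute, because intermediate results can be uncomputed reversibly [3]. A basic question for low-power computing is whether the difficulty of a task forces additional dissipation at finite speed, however the device is designed.

The sharpest finite-time bounds come from optimal transport [4–6]. Nagase and Sagawa [7] optimized them over the final state of a measurement and obtained

$$
\Sigma^Y\ge I+\frac{\mathcal W(I)^2}{\langle m\rangle_\tau\,\tau}. \tag{1}
$$

Here $\Sigma^Y$ is the cost, $I$ is the acquired information, $\langle m\rangle_\tau$ is the mean mobility, and $\mathcal W(I)$ is the least Wasserstein distance compatible with $I$. Related bounds are known for Maxwell's demons [8] and for binary classification [9].

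The distance in Eq. (1) is below 1 whatever the size of the measured system. The optimal memory needs just one jump, whose rate may depend on the entire state of that system. For a single bit, two Coulomb-coupled quantum dots suffice [7]. For a collective observable of $N$ bits, such as their parity, the same protocol calls for an $N$-body coupling. With few-body couplings, the memory has to compute. The distance between initial and final states need not detect this: after uncomputation, an array of dots is at most one flip away from where it started.

The known estimates that do grow with the task concern particular designs. Bennett's Brownian computer dissipates about $T^2/(\Gamma\tau)$ to run $T$ steps at hopping rate $\Gamma$ [3]. Other designs can do much better. Perlner and Liu [10] argued that an undriven thermal search through $N$ items has an energy–time product of order $N$ rather than $N^2$. Other analyses assign a heat to each gate or wire [11,12], or assume an oracle whose answers cannot be uncomputed [13].

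In this paper, we prove a bound that covers every Markov jump memory with a given type of coupling and a bounded sensing rate $\Gamma$. It reads

$$
\Sigma^Y\ge I^o+c\,\frac{d^2}{d+\Gamma\tau}, \tag{2}
$$

where $I^o$ is the information in the output bit and $c>0$ is universal. The Wasserstein distance is replaced by a complexity measure $d$ of the observable, which can be of order $N$. The bound holds when $d\ge16$ and the error is at most $1/4$, for an input distribution determined by the observable. This distribution is uniform for parity, for the inner product and for generic observables. We also construct protocols that match Eq. (2), up to a constant factor, for several families of observables.

The proof continues the sensing rates to complex values. Its closest relatives are the Carne–Varopoulos bound [14] and quantum fast-forwarding [15], which treat time-independent reversible chains, and the complex-analytic derivation of heat-kernel bounds [16]. Averaging over imaginary rates with a Cauchy weight appears in Ref. [17]. The complexity measures come from the polynomial and discrepancy methods [18,19]. The new step is to convert these measures into lower bounds on heat for arbitrarily driven dynamics.

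Section II defines the model and the complexity measures. Section III states the bounds, Section IV gives protocols and examples, and Section V discusses limitations. The proofs are in the appendices.

## II. SETUP

### A. Stochastic thermodynamics

The measured system $X$ has a state $x\in\{0,1\}^N$, drawn from a distribution $p^X$. As in Ref. [7], it is frozen during the measurement. The memory $Y$ has a finite set of states and starts in a fixed state $y_0$. For $0\le t\le\tau$, it jumps from $y$ to $y'$ at rate $R_t(y',y|x)$. A transition and its reverse are either both allowed or both forbidden. An allowed jump releases the heat

$$
q_t(y',y|x)=\ln\frac{R_t(y',y|x)}{R_t(y,y'|x)} \tag{3}
$$

in units of $k_{\rm B}T$. Rates and heats are bounded and piecewise continuous in time. Nonconservative forces are permitted.

Let $q$ be the total heat released along a trajectory. We write $\mathbb E_x$ for the average at fixed $x$, and $\langle\cdot\rangle$ for its further average over $p^X$. With $S$ the Shannon entropy and $p^Y_\tau$ the final distribution of the memory, the cost and the total entropy production are

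$$
\Sigma^Y=S(p^Y_\tau)+\langle q\rangle,\qquad \Sigma^{XY}=\Sigma^Y-I^{X:Y}, \tag{4}
$$

where $I^{X:Y}$ is the final mutual information. Thus $\Sigma^Y$ is the heat of the measurement plus the Landauer heat of resetting the memory. It is the cost minimized in Ref. [7].

An *observable* is a function $f:\{0,1\}^N\to\{\pm1\}$. The result is read from a pointer $o(y)\in\{\pm1\}$. The memory *measures* $f$ if, for every $x$, the probability of $o(Y_\tau)\ne f(x)$ is at most $1/4$. The mutual information $I^o$ between $X$ and $o(Y_\tau)$ satisfies $I^o\le\min\{I^{X:Y},\ln2\}$.

### B. Classes of couplings

Some transitions, together with their reverses, are designated as *counted*. Their total rate out of any state is at most $\Gamma$, for all $t$ and $x$. The other transitions may be arbitrarily fast. We consider three classes, with $\ell\ge1$.

**(H1) Sensors of size $\ell$.** Uncounted rates do not depend on $x$. At each time, the two rates between any two states depend together on at most $\ell$ bits of $x$.

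**(H2) Interactions of order $r$.** Uncounted rates do not depend on $x$. For each counted transition at each time, the heat is a polynomial in $x$ of degree at most $r$, and the rate is a monotone function of some polynomial of degree at most $r$. We require $\sum_{y'}\max_xR_t(y',y|x)\le\Gamma$, where the sum runs over counted transitions.

The case $r=1$ includes pair interactions of any range and strength between the bits and the memory, with Fermi, Metropolis or bounded Arrhenius rates. A single transition may then feel all $N$ bits. In (H1) and (H2), the dependence on the memory state is arbitrary.

**(H3) Two modules.** The memory consists of two-state dots that flip one at a time, and the pointer is one of them. The dots and the bits are divided between two modules. The counted transitions are the flips of *boundary* dots, whose rates depend on the other module. At each time, boundary dot $j$ depends on at most $\ell$ dots or bits of the other module and flips at rate at most $\Gamma_j(t)$, where $\sum_j\Gamma_j(t)\le\Gamma$. Interactions within a module are arbitrary.

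### C. Complexity of an observable

A *witness* for $f$ is a real function $\phi$ with

$$
\sum_x|\phi(x)|=1,\qquad\sum_x\phi(x)f(x)\ge\frac23 . \tag{5}
$$

The simplest example is $\phi=2^{-N}f$. Any memory that measures $f$ satisfies

$$
\Delta:=\sum_x\phi(x)\,\mathbb E_x[o(Y_\tau)]\ge\frac16 . \tag{6}
$$

Let $D(\phi)$ be the largest integer such that $\sum_x\phi(x)P(x)=0$ for all polynomials $P$ of degree less than $D(\phi)$. The *approximate degree* $\widetilde{\deg}f$ is the least degree of a polynomial within $2/3$ of $f$ everywhere [18]. By linear-programming duality, some witness has $D(\phi)\ge\widetilde{\deg}f$ [19].

For a split $x=(a,b)$ into two nonempty groups of bits, define $L(\phi)$ by

$$
e^{-L(\phi)}=\sup\Big|\sum_{a,b}\phi(a,b)\langle u_a,v_b\rangle\Big|, \tag{7}
$$

where $u_a$ and $v_b$ range over complex vectors of norm at most 1. Clearly $0\le L\le N\ln2$. Maximizing $L$ over witnesses gives the generalized discrepancy bound of communication complexity [19].

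For $\phi=2^{-N}f$ and an equal split, $e^{-L}\le2^{-N/2}\|f\|$, where $\|f\|$ is the spectral norm of the matrix $f(a,b)$. Suppose that $f=(-1)^P$, where $P$ is quadratic modulo 2 and its cross terms between $a$ and $b$ have rank $\varrho$. Then $\|f\|=2^{(N-\varrho)/2}$, so

$$
L(2^{-N}f)\ge\tfrac12\varrho\ln2 . \tag{8}
$$

## III. COMPLEXITY BOUND ON THE ENERGY COST

### A. Main theorem

**Theorem 1.** *Let a memory measure $f$ in time $\tau$. Let $\phi$ be a witness for $f$, and let $p^X=|\phi|$. Define $d$ by any of the following cases that applies.*

*(a) Under (H1), $d=D(\phi)/\ell$.*

*(b) Under (H2) with $r=1$, $d=L/[4\ln(4N/L)]$, where $L=L(\phi)>0$ refers to any split.*

*(c) Under (H2) with $r\le N/10$, $d=N/6$. Here $\phi=2^{-N}f$, and $f$ must lie outside an exceptional set that depends only on $N$ and contains a vanishing fraction of all observables as $N\to\infty$.*

*(d) Under (H3), $d=L(\phi)/\ell$, for the split given by the modules.*

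*If $d\ge16$, then inequality (2) holds with a universal constant $c>0$. Moreover, for every $d>0$,*

$$
\Sigma^Y\ge\frac{2\Delta\,d^2}{\pi(d+2e\Gamma\tau)}-2 . \tag{9}
$$

The proof is in Appendix A, and its idea is as follows. Multiply the counted rates by a complex number $\zeta$, and weight each trajectory by $e^{-\sigma/2}$, where $\sigma$ is its stochastic cost. The master equation becomes an imaginary-time Schrödinger equation with a nonnegative Hamiltonian. The weighted correlation $G(\zeta)$ between pointer and witness is therefore bounded by 1 for $\operatorname{Re}\zeta\ge0$.

When $|\zeta|\ll d/(\Gamma\tau)$, there are too few sensing events to detect the witness, and $|G|$ is exponentially small in $d$. Seen from the physical point $\zeta=1$, this part of the imaginary axis subtends an angle of order $d/(\Gamma\tau)$. Since $\ln|G|$ is subharmonic, $|G(1)|$ is exponentially small in $d^2/(\Gamma\tau)$. The unweighted correlation is at least $1/6$, so $\sigma$ must be large.

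### B. A sharper constant for local sensors

**Theorem 2.** *In case (a) of Theorem 1, for every $d>0$,*

$$
\Sigma^Y\ge\Delta\,d\,\operatorname{arsinh}\frac{d}{\Gamma\tau}-2 . \tag{10}
$$

For the parity of $N$ uniformly random bits, the witness $2^{-N}f$ has $D=N$. With one-bit sensors and mean error $\epsilon$, we obtain

$$
\Sigma^Y\ge(1-2\epsilon)\,N\operatorname{arsinh}\frac N{\Gamma\tau}-2 . \tag{11}
$$

For $N\ll\Gamma\tau\ll N^2/\ln N$ and vanishing error, this is asymptotically within a factor of 2 of the cost of a Brownian computer that reads the bits in order. Appendix B proves both statements.

## IV. EXAMPLES: ARRAYS OF QUANTUM DOTS

### A. Setup and protocol

We use an array of single-level dots of the kind considered in Ref. [7], all initially empty. One dot at a time is coupled to a reservoir. It fills at rate $\Gamma/(1+e^{\varepsilon})$ and empties at rate $\Gamma/(1+e^{-\varepsilon})$. Its level $\varepsilon$, measured from the chemical potential, depends on time, on $x$ and on the other dots.

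A *program* is a list of $T$ steps. Each step fills or empties a target dot if a condition on $x$ and the other dots holds, in which case the step is *active*. A program is *clean* for $f$ if its error-free run has the following properties for every $x$:

- Before a filling step, the target is empty.
- Before an emptying step, the target is occupied exactly when the condition holds.
- At the end, the pointer shows $f(x)$ and all other dots are empty.

We implement a step by ramping the level of the target. If the condition fails, an interaction raises this level by $U$ or $2U$ and keeps the dot empty.

**Theorem 3.** *There is a universal constant $C$ with the following property. Suppose that $f$ has a clean program with $T$ steps, at most $T_1\ge1$ of which are active for any $x$. If $\Gamma\tau\ge CT\ln(2T)$, the array measures $f$ with error at most $2Te^{-\Gamma\tau/(8T)}$, and for every $p^X$,*

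$$
\Sigma^Y\le I^o+\frac{80\,TT_1}{\Gamma\tau}. \tag{12}
$$

The ramp is given in Appendix C. The product $TT_1$ parallels the guessing bound of Lin and Lin for quantum algorithms [20].

Below, $\mathcal E(f)$ denotes the optimal excess cost in a given class. It is the infimum, over memories that measure $f$ in time $\tau$, of $\max_{p^X}(\Sigma^Y-I^o)$. In Secs. IV B and IV C, we assume that $N$ and $\Gamma\tau/(N\ln N)$ exceed suitable constants.

### B. Symmetric observables with one-bit sensors

Let $f$ be nonconstant and depend only on the number of ones in $x$. Let $\kappa$ be the largest value of $\min\{j,N+1-j\}$ over those $j$ for which $f$ changes between $j-1$ and $j$ ones. Paturi proved that $\widetilde{\deg}f=\Theta(\sqrt{N\kappa})$ [21].

For the protocol, read the bits in order and fill dot $j$ if $x_j\ne x_{j-1}$, with $x_0=0$. Stop filling once $\kappa$ zeros and $\kappa$ ones have been seen, since $f(x)$ is then determined. The earlier dots determine both $x_{j-1}$ and whether reading has stopped. Each step therefore senses one bit, using many-body terms in the memory. At most $2\kappa+1$ dots are filled. Then set the pointer and empty the dots in reverse order.

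This program has $T=2N+1$ and $T_1\le4\kappa+3$. Under (H1) with $\ell=1$, Theorems 1 and 3 give

$$
\mathcal E(f)=\Theta\!\left(\frac{N\kappa}{\Gamma\tau}\right). \tag{13}
$$

Detecting whether any bit equals 1 has an excess cost of order $N/(\Gamma\tau)$. For majority and parity, it is of order $N^2/(\Gamma\tau)$.

### C. Couplings of arbitrary range and strength

Let $N=2n$, and let $f(a,b)=(-1)^{\sum_ia_ib_i}$ be the inner product. Equation (8) gives $L\ge(N/4)\ln2$, so $d$ is of order $N$ in case (b), and in case (d) with fixed $\ell$.

The inner product is computed by $O(N)$ gates, each the AND of two possibly negated variables. Assign a dot to each gate, fill the dots in order, copy the result to the pointer, and empty them in reverse order. Each violated input of a gate raises its level by $U$, which requires only pair interactions. Placing all dots in the module of $b$ satisfies (H3) with $\ell=1$. Hence

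$$
\mathcal E(f)=\Theta\!\left(\frac{N^2}{\Gamma\tau}\right) \tag{14}
$$

under (H2) with $r=1$, and under (H3) with fixed $\ell$ and the split $(a,b)$.

Any observable can be measured by copying $x$ into $N$ dots, setting the pointer through a many-body term in the memory, and uncopying. By case (c), Eq. (14) therefore holds for almost all observables under (H2), for every $1\le r\le N/10$. For a generic observable, even interactions among a tenth of all input bits improve on pair couplings by at most a constant factor.

### D. Planar chips

Let the bits and dots occupy sites of a $\sqrt M\times\sqrt M$ grid. Each dot flips at a rate at most $\gamma$ that depends only on sites within a fixed distance. Ordering the sites row by row, we can cut the grid into two modules with $n=N/2$ bits each and $O(\sqrt M)$ boundary dots.

Take $f=(-1)^P$ for a random quadratic polynomial $P$ modulo 2. A random binary $n\times n$ matrix has rank below $n/2$ with probability at most $2^{n-n^2/4}$, and there are fewer than $2^N$ splits. For almost all $P$, every equal split therefore has $\varrho\ge N/4$. For uniform inputs and large $N$, case (d) gives

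$$
\Sigma^Y\ge\frac{c'N^2}{N+\gamma\tau\sqrt M} \tag{15}
$$

for every layout and protocol, where $c'>0$ depends only on the interaction range. If $M=O(N)$ and $\gamma\tau\ge\sqrt N$, the product $\Sigma^Y\gamma\tau$ is at least of order $N^{3/2}$. This is a counterpart of Thompson's bounds for integrated circuits [11] that assumes no energy per switching event and so includes reversible designs.

## V. DISCUSSION

We have shown that, for restricted couplings, the complexity of an observable bounds the finite-time cost of measuring it. The bound has the form of a Wasserstein speed limit, with a polynomial degree or a communication bound in place of the distance. Within each class, it cannot be evaded by a larger memory, faster internal logic or a better driving protocol.

The theorems concern Markov jump processes with frozen inputs and bounded sensing rates. The constant that we obtain in Eq. (2) is about $10^{-5}$ and has not been optimized; Eqs. (9) and (10) are much stronger when the cost is large. We have proved tightness only for the families in Secs. IV B and IV C. Determining the optimal cost for every observable, and extending the bounds to Langevin memories, remain open.

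## APPENDIX A: PROOF OF THE MAIN THEOREM

Throughout, $A=\Gamma\tau$, and $\|\cdot\|$ is the Euclidean or operator norm.

### 1. Complex sensing rates

For real $\omega$, define a matrix $H$, depending on $t$ and $x$, by

$$
H(y,y)=\sum_{y'}R(y',y),\qquad H(y',y)=-\sqrt{R(y',y)R(y,y')}\;e^{-i\omega q(y',y)} . \tag{A1}
$$

Up to sign, this is the standard tilted generator for the heat [22]. It is Hermitian, with quadratic form

$$
\sum_{\{y,y'\}}\Big|\sqrt{R(y',y)}\,e^{-i\omega q(y',y)}\psi(y)-\sqrt{R(y,y')}\,\psi(y')\Big|^2 . \tag{A2}
$$

Write $H=H^0+H^1$, where $H^1$ contains the counted transitions. By Eq. (A2), $H^0\ge0$ and $0\le H^1\le2\Gamma$.

Let $\psi^x_{\zeta,\omega}$ be the solution at time $\tau$ of $\dot\psi=-(H^0+\zeta H^1)\psi$ with $\psi(0)=\delta_{y_0}$. It is entire in $\zeta$ and has norm at most 1 for $\operatorname{Re}\zeta\ge0$. The off-diagonal entries of $-H$ equal $Re^{-(1/2+i\omega)q}$, so the Feynman–Kac formula gives

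$$
\psi^x_{1,\omega}(y)=\mathbb E_x\big[e^{-(1/2+i\omega)q};\,Y_\tau=y\big]. \tag{A3}
$$

Let $\xi(y)=o(y)\,p^Y_\tau(y)^{1/2+i\omega}$, with $\xi(y)=0$ where $p^Y_\tau(y)=0$. This is a unit vector independent of $x$. Define

$$
G_\omega(\zeta)=\sum_{x,y}\phi(x)\,\xi(y)\,\psi^x_{\zeta,\omega}(y),\qquad
\tilde G(\zeta)=\sum_{x,y}\phi(x)\,o(y)\,\psi^x_{\zeta,0}(y)^2 . \tag{A4}
$$

Both functions are entire and bounded by 1 for $\operatorname{Re}\zeta\ge0$.

### 2. The bound for small sensing rates

**Lemma A1.** *In each case of Theorem 1,*

$$
|G_\omega(\zeta)|\le e^{-d+2eA|\zeta|},\qquad|\tilde G(\zeta)|\le e^{-d+4eA|\zeta|}. \tag{A5}
$$

*Proof.* Let $V(t,s)$ be the propagator generated by $-H^0$, which is a contraction. By the Dyson expansion, the coefficient of $(-\zeta)^k$ in $\psi^x_{\zeta,\omega}$ is the integral over $t_1<\dots<t_k$ of

$$
\chi^x=V(\tau,t_k)H^1_{t_k}\cdots H^1_{t_1}V(t_1,0)\,\delta_{y_0}. \tag{A6}
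$$

Call $\chi^x$ a word of length $k$. Its norm is at most $(2\Gamma)^k$. Consider the functions of $x$

$$
\sum_y\xi(y)\chi^x(y)\qquad\text{and}\qquad\sum_yo(y)\chi^x(y)\chi'^x(y), \tag{A7}
$$

where the word in the first has length $k$, and the two words in the second have total length $k$. Let $\eta_k(2\Gamma)^k$ be the supremum of the modulus of their sums against $\phi$. Then $\eta_k\le1$.

The $k$th Taylor coefficients of $G_\omega$ and $\tilde G$ are bounded by $\eta_k(2A)^k/k!$ and $\eta_k(4A)^k/k!$, respectively. It therefore suffices to prove

$$
\eta_k\le e^{k-d}\qquad\text{for }k<d. \tag{A8}
$$

*Case (a).* The propagator $V$ does not depend on $x$, and the entries of $H^1$ have degree at most $\ell$ in $x$. The functions (A7) have degree at most $k\ell<D(\phi)$. Hence $\eta_k=0$.

*Case (d).* The propagator factorizes as $V=V_1(a)\otimes V_2(b)$, with both factors contractions. Boundary dot $j$ contributes a diagonal term and a flip term to $H^1$, each of norm at most $\Gamma_j(t)$. Split each term according to the values of the at most $\ell$ variables that it reads in the other module. This gives at most $2^{\ell+1}$ tensor products. In each, one factor has norm at most $\Gamma_j(t)$, the other is a projection, and each factor depends only on the input of its own module.

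A word of length $k$ is thus a linear combination of vectors $u_a\otimes v_b$ with $\|u_a\|,\|v_b\|\le1$. The coefficients do not depend on $x$, and their moduli sum to at most $2^{\ell k}(2\Gamma)^k$.

Viewed as a matrix between the two modules, $\xi$ has operator norm at most 1. Its pairing with $u_a\otimes v_b$ is therefore an inner product of the kind in Eq. (7). In the second function of (A7), $o$ depends on one module only, so each term is a function of $a$ times a function of $b$, both bounded by 1. Hence $\eta_k\le2^{\ell k}e^{-L}\le e^{\ell(k-d)}$, which implies (A8).

*Reduction for cases (b) and (c).* Again $V$ does not depend on $x$. By the Feynman–Kac formula for the uncounted transitions, its entries are bounded in modulus by those of $V|_{\omega=0}$, which is a contraction with nonnegative entries.

For counted transitions, put $\bar R=\max_xR$. Define $\bar H$ by Eq. (A1) with rates $\bar R$, no phases and positive off-diagonal signs. The analogue of Eq. (A2) gives $\|\bar H\|\le2\Gamma$.

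Expand a word over sequences of memory states, and expand each diagonal entry of $H^1$ into its summands. Every factor from $H^1$ equals, up to sign, the corresponding term of $\bar H$ times $gg'e^{iP}$. Here $g$ and $g'$ have the form $\sqrt{R/\bar R}$, and $P$ is a real polynomial of degree at most $r$. Thus $\chi^x(y)$ is a linear combination of functions $e^{iP}g_1\cdots g_{2k}$. The moduli of its coefficients sum to at most $\bar\chi(y)$, where $\bar\chi$ is the word built from $V|_{\omega=0}$ and $\bar H$.

Since $\|\bar\chi\|\le(2\Gamma)^k$, the Cauchy–Schwarz inequality shows that both functions (A7) are such combinations, with total weight at most $(2\Gamma)^k$. Finally, $g=\int_0^1\mathbf 1[g>s]\,ds$. By monotonicity, each set $\{g>s\}$ in the cube has the form $\{P'>0\}$ with $\deg P'\le r$. Therefore

$$
\eta_k\le\sup_{K,P}\Big|\sum_{x\in K}\phi(x)e^{iP(x)}\Big|, \tag{A9}
$$

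where $K$ ranges over intersections of $2k$ such sets.

*Case (b).* The phase factorizes between $a$ and $b$, and $K$ is defined by $h=2k$ inequalities $\alpha_j(a)<\beta_j(b)$. We use multidimensional divide and conquer [23]. We claim that if $a$ and $b$ range over sets of total size at most $2^m$, then $K$ is a disjoint union of product sets in which every $a$ and every $b$ occurs at most $\binom{m+h}{h}$ times.

The claim is clear for $h=0$ or $m=0$. Otherwise, sort all $a$ and $b$ together by the values $\alpha_h(a)$ and $\beta_h(b)$, placing $b$ first in ties. Cut the list into two parts of size at most $2^{m-1}$. Pairs within one part are covered by the case $(m-1,h)$. For pairs with $a$ in the lower part and $b$ in the upper part, the last inequality holds automatically, so the case $(m,h-1)$ applies. The remaining pairs are not in $K$. Pascal's rule completes the induction.

Take $m=N$. The indicator of $K$ is the inner product of the incidence vectors of $a$ and $b$ in this partition. With $s=L/(4N)<1/2$, we obtain

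$$
\eta_k\le\binom{N+2k}{2k}e^{-L}\le(1-s)^{-N}s^{-2k}e^{-L}\le s^{-2k}e^{-L/2}=e^{\mu(k-d)}, \tag{A10}
$$

where $\mu=2\ln(4N/L)>1$. This implies (A8).

*Case (c).* The number $\mathcal N$ of monomials of degree at most $N/10$ is at most $2^{0.47N}$. The sets $\{P'>0\}$ have Vapnik–Chervonenkis dimension at most $\mathcal N$. By Sauer's lemma [24], there are at most $(2^N+1)^{\mathcal N}$ of them.

The coefficients of $P$ matter only modulo $2\pi$. Rounding them to multiples of $2\pi4^{-N}$ changes $e^{iP}$ by at most $\pi2^{-N}$. After rounding, the suprema in Eq. (A9) with $2k\le N$ involve $\exp[O(N^2\mathcal N)]$ functions in total.

For a uniformly random $f$, Hoeffding's inequality shows that each sum exceeds $2^{-N/4}$ in modulus with probability at most $4\exp(-2^{N/2}/4)$. By a union bound, all but a vanishing fraction of observables satisfy $\eta_k\le2^{-N/4}+\pi2^{-N}\le e^{-N/6}$ for all $k<d$ and all memories in the class, once $N$ is large. This proves (A8). ∎

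### 3. Continuation to real rates

**Lemma A2.** *Let $G$ be entire and bounded by 1 for $\operatorname{Re}\zeta\ge0$, with $|G(\zeta)|\le e^{-d+B|\zeta|}$. Then, for $\lambda>0$,*

$$
|G(\lambda)|\le\exp\left[-\frac{d^2}{\pi(d+B\lambda)}\right]. \tag{A11}
$$

*Proof.* Put $s_0=d/(B\lambda)$. The Poisson inequality for bounded analytic functions in a half-plane [25] gives

$$
\ln|G(\lambda)|\le\frac1\pi\int_{-\infty}^\infty\frac{\ln|G(i\lambda s)|}{1+s^2}\,ds\le-\frac{2d}\pi\int_0^{s_0}\frac{1-s/s_0}{1+s^2}\,ds .
$$

Both $1-s/s_0$ and $1/(1+s^2)$ decrease. By Chebyshev's integral inequality, the last integral is at least $\frac12\arctan s_0\ge s_0/[2(1+s_0)]$. ∎

### 4. The lower bound on the cost

**Lemma A3.** *If $J\ge0$ and $|G_\omega(1)|\le e^{-J}$ for all real $\omega$, then $\Sigma^Y\ge2\Delta J-2$.*

*Proof.* Let $\sigma=q-\ln p^Y_\tau(Y_\tau)$, so that $\langle\sigma\rangle=\Sigma^Y$. With the heat accumulated up to time $t$, the function $z_t(y)=\mathbb E_x[e^{-q};Y_t=y]$ obeys

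$$
\dot z_t(y)=\sum_{y'}R_t(y',y|x)\,[z_t(y')-z_t(y)].
$$

The maximum principle gives $z_t\le1$. We thus recover the fluctuation inequality $\langle e^{-\sigma}\rangle\le1$.

By Eq. (A3), $G_\omega(1)=\sum_x\phi(x)\mathbb E_x[o\,e^{-(1/2+i\omega)\sigma}]$. The Fourier transform of the Cauchy distribution gives

$$
C_w(\sigma):=\min\{1,e^{w-\sigma}\}=\int_{-\infty}^\infty e^{(1/2+i\omega)(w-\sigma)}\frac{2\,d\omega}{\pi(1+4\omega^2)} .
$$

Hence $|\sum_x\phi(x)\mathbb E_x[o\,C_w(\sigma)]|\le e^{w/2-J}$. Comparing with Eq. (6) and using $p^X=|\phi|$, we find

$$
\langle1-C_w(\sigma)\rangle\ge\Delta-e^{w/2-J}. \tag{A12}
$$

For every real $\sigma$, we have $\int_0^\infty[1-C_w(\sigma)]\,dw\le\sigma-1+e^{-\sigma}$. The mean of the right-hand side is at most $\Sigma^Y$. Integrating Eq. (A12) over $0\le w\le2J$ proves the lemma. ∎

Lemmas A1–A3, with $\lambda=1$, give inequality (9).

### 5. Slow measurements

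The additive constant makes Eq. (9) uninformative when $A\gg d^2$. The next lemma covers that regime.

**Lemma A4.** *For $0<\lambda\le1$, $|\tilde G(\lambda)-\Delta|\le2\sqrt{\Sigma^{XY}/\lambda}$.*

*Proof.* Let $p^x$ be the final distribution of the memory given $x$, and put $\Sigma_x=\mathbb E_x[q-\ln p^x(Y_\tau)]$. The average of $\Sigma_x$ over $p^X$ is $\Sigma^{XY}$. The function

$$
F(\zeta)=1-\operatorname{Re}\sum_y\sqrt{p^x(y)}\,\psi^x_{\zeta,0}(y)
$$

is harmonic and nonnegative in the right half-plane. By Eq. (A3),

$$
F(1)=\mathbb E_x\big[1-e^{-[q-\ln p^x(Y_\tau)]/2}\big]\le\Sigma_x/2 .
$$

Harnack's inequality in the half-plane states that $F(\lambda)\le F(1)/\lambda$ for $0<\lambda\le1$. Therefore

$$
\big\|\psi^x_{\lambda,0}-\sqrt{p^x}\big\|^2\le2F(\lambda)\le\Sigma_x/\lambda .
$$

Both vectors have norm at most 1, so $\sum_y|\psi^x_{\lambda,0}(y)^2-p^x(y)|\le2\sqrt{\Sigma_x/\lambda}$. Averaging over $p^X$ and using the concavity of the square root proves the claim. ∎

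### 6. Proof of inequality (2)

Let $d\ge16$, and put $Z=d^2/(d+A)$.

If $Z\le174$, choose $\lambda=Z/174$. Since $64e<174$, we have $d+4eA\lambda\le d^2/8$. Lemmas A1 and A2 give $|\tilde G(\lambda)|\le e^{-8/\pi}<1/12$. As $\Delta\ge1/6$, Lemma A4 yields $\Sigma^{XY}\ge\lambda/576$. Thus

$$
\Sigma^Y=I^{X:Y}+\Sigma^{XY}\ge I^o+\frac{Z}{174\cdot576}.
$$

If $Z>174$, inequality (9) gives

$$
\Sigma^Y\ge\frac Z{52}-2\ge\ln2+\frac Z{300}\ge I^o+\frac Z{300}.
$$

Hence Eq. (2) holds with $c=1/(174\cdot576)$. ∎

## APPENDIX B: THE CONSTANT FOR LOCAL SENSORS

### 1. Proof of Theorem 2

In case (a), the proof of Lemma A1 shows that $G_\omega$ vanishes to order at least $d$ at the origin. For $\theta>0$ and $\rho=e^\theta$, define

$$
g(z)=\frac{(\rho-1)(1+z)}{2(\rho-z)}=\frac{\sinh\theta}2\,\frac{\rho+z}{\rho-z}-\frac{\cosh\theta-1}2 . \tag{B1}
$$

Then $g(1)=1$, $g(-1)=0$, and $\operatorname{Re}g(z)\ge-(\cosh\theta-1)/2$ for $|z|<\rho$. The function

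$$
\hat G(z)=e^{-2Ag(-z)}\,G_\omega\big(g(z)-g(-z)\big)
$$

is obtained from Eq. (A4) by evolving with $H^0+g(z)H^1+g(-z)(2\Gamma-H^1)$. The Hermitian part of this operator is at least $-\Gamma(\cosh\theta-1)$. Hence $|\hat G|\le e^{A(\cosh\theta-1)}$ on the disk $|z|<\rho$.

Since $\hat G$ also vanishes to order at least $d$ at the origin, the Schwarz lemma gives

$$
|G_\omega(1)|=|\hat G(1)|\le e^{A(\cosh\theta-1)-\theta d}. \tag{B2}
$$

Choose $\sinh\theta=d/A$. Then $A(\cosh\theta-1)=d\tanh(\theta/2)\le\theta d/2$. Lemma A3 with $J=\theta d/2$ proves Eq. (10). ∎

### 2. Comparison with a Brownian computer

Fix a small $\delta>0$. Use states $(j,s)$ with $0\le j\le j_{\max}=\lceil(1+2\delta)N\rceil$ and pointer $s=\pm1$, starting from $(0,1)$. Connect $(j-1,s)$ to $(j,(-1)^{x_j}s)$, with $x_j=0$ for $j>N$. The forward and backward rates are $\Gamma(1\pm v)/2$, where $v=(1+\delta)N/A$.

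Let $N\ll A\ll N^2/\ln N$. The coordinate $j$ is a reflected walk with drift $v\Gamma$ and fluctuations of order $\sqrt A=o(N)$. It ends above $N$ with probability tending to 1, and $s$ is then the parity. The cost satisfies

$$
\Sigma^Y\le2j_{\max}\operatorname{artanh}v+\ln(2j_{\max}+2)=[2+O(\delta)+o(1)]\,\frac{N^2}A .
$$

In the same limit, the right-hand side of Eq. (11) is $[1-o(1)]N^2/A$.

## APPENDIX C: THE PROTOCOL FOR QUANTUM DOTS

### 1. A single step

Measure time in units of $1/\Gamma$, and put $\nu=\Gamma\tau/(8T)$, so that each step lasts $8\nu$. The occupation $p$ of the target obeys $\dot p=w-p$, where $w=1/(1+e^\varepsilon)$. The mean heat released is $-\int\varepsilon\dot p\,dt$.

Let $u(t)$ increase from $-\nu$ to $\nu$ according to

$$
\dot u=\min\left\{\frac12,\frac{1+u^2}\nu\right\}. \tag{C1}
$$

This takes time at most $(4+\pi)\nu<8\nu$. The dot is decoupled for the rest of the step. With $p_*=1/(1+e^{-u})$, a filling step uses the level

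$$
\varepsilon_*=-u-\ln\frac{1+(1-p_*)\dot u}{1-p_*\dot u}. \tag{C2}
$$

Then $w=p_*+\dot p_*$, so $p_*$ solves the rate equation. The logarithm in Eq. (C2) lies between 0 and $2\dot u$, and hence $|\varepsilon_*|\le\nu+1$. Since $\int u\,dp_*=0$ by symmetry, the heat along $p_*$ is at most

$$
\frac2\nu\int(1+u^2)\,dp_*\le\frac2\nu\Big(1+\frac{\pi^2}3\Big)<\frac9\nu . \tag{C3}
$$

For an initially empty dot, $p=p_*-p_*(0)e^{-t}$ with $p_*(0)\le e^{-\nu}$. An active filling step therefore fails with probability at most $2e^{-\nu}$, and its mean heat is at most $9/\nu+(\nu+1)e^{-\nu}$. An emptying step uses $-\varepsilon_*$ and obeys the same bounds by particle–hole symmetry.

Set $U=2\nu+1$. In an inactive step, the level is at least $\nu$. An initially empty dot then satisfies $p\le e^{-\nu}$ and $|\dot p|\le e^{-\nu}$, and its mean heat is $O(\nu^2e^{-\nu})$. From an arbitrary memory state, any step releases mean heat $O(\nu^2)$, because $|\dot p|\le1$ and $|\varepsilon|\le5\nu+3$.

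### 2. Proof of Theorem 3

The probability that the memory differs from the error-free run at the end of some step is at most $\delta=2Te^{-\nu}$. This is the stated error bound. Conditioning on the state at the beginning of each step gives

$$
\mathbb E_x[q]\le\frac{9T_1}\nu+O(T^2\nu^2e^{-\nu}). \tag{C4}
$$

At most $T$ dots are ever addressed. Except with probability $\delta$, the pointer is correct and all other dots end empty. Let $h_2$ be the binary entropy in nats. For $\delta\le1/2$, the entropy of the pointer is at most $I^o+h_2(\delta)$, and that of the other dots is at most $h_2(\delta)+\delta T\ln2$. Hence

$$
\Sigma^Y\le I^o+\frac{9T_1}\nu+O(T^2\nu^2e^{-\nu}).
$$

If $C$ is large enough, then $\delta\le1/4$ and the last term is at most $1/\nu$. Substituting $\nu=\Gamma\tau/(8T)$ gives Eq. (12). ∎
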